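# The Secret Memory Needed against Streaming Side-Channel Attacks on the Shannon Cipher System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much secret memory a keyless privacy amplifier needs to protect a long one-time pad stream whose key $K$ leaks through a memoryless channel $K\to Z$. The adversary has $S$ nats of memory, which she may rewrite at every step. Fresh public coins are allowed, and all parties read the public record for free. Suppose that the memoryless source $X$ is not uniform, that $H(K|Z)>0$, and that the stream length is superlinear and subexponential in $S$. We prove that the infimum asymptotic ratio of the encoder's memory to the adversary's is
$$\kappa^*=\sup_{U\leftrightarrow Z\leftrightarrow K}\frac{[H(X)-H(K|U)]^+}{I(U;Z)}<1 .$$
For additive side channels and transmission rates near $H(X)$, affine encoders can need more memory than this by an arbitrarily large factor.

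## I. Introduction

A one-time pad $C=X\oplus K$ stops being secure when its key leaks. Oohama and Santoso [1] proposed a repair that can be attached to a running system: an affine encoder compresses the ciphertext without using the key. Their adversary keeps a rate-limited description of the side-channel output $Z^n$. Building on Watanabe and Oohama [2], they related security to the rate region of the one helper source coding problem [3], [4]. A converse in the block setting was given in [5].

This repair creates a new secret, the state of the encoder, which must itself be shielded from the side channel. We ask how large that state has to be. On a running system the natural adversary has a fixed memory of $S$ nats. She may spend it on any part of the stream and reuse it, while watching the public channel.

We show that the threshold is $\kappa^*S$, where $-\kappa^*$ is the slope of a supporting line of the one helper region. The direct part assumes a nonuniform source, $H(K|Z)>0$, and fresh public coins. The stream may have any length $n$ with $n/S\to\infty$ and $\log n=o(S)$.

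Since $\kappa^*<1$, the adversary has room for the encoder's entire state. Security therefore cannot be proved by charging $S$ nats of leakage against that state. We prove instead that each nat of knowledge about the state costs her about $1/\kappa^*$ nats of memory, and that no later processing lowers this price.

To our knowledge this question has not been studied. The works [1], [2], [5] treat one block and do not limit the encoder's memory. In the bounded storage model [6], [7], honest parties can use far less memory than the adversary because she cannot store the public data. Here she can, and sublinear memory is impossible whenever $H(X)>H(K|Z)$. Dziembowski, Kazana and Wichs [8] study key evolution under space-bounded leakage, in the random oracle model.

Several ingredients are borrowed. Our encoder has the form of a duplex sponge [9] and is decoded as a random trellis code [10]. Discarding unlikely memory states and large posterior probabilities comes from time-space lower bounds for learning [11], [12]. Lemma 1 is a smoothed Brascamp–Lieb inequality in the manner of [13], [14]. Lemma 3 uses Maurey's sampling method, as in [15], and Appendix C uses Newman's argument [16]. The new step is an invariant that survives hashing, publication of the hash output, and arbitrary recompression by the adversary, with no loss in the constant.

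## II. Problem Formulation

### A. Preliminaries

Let $\mathcal X$ be a finite field with $q$ elements. The source $\{X_i\}$ is i.i.d. with law $p_X$, and the key $\{K_i\}$ is i.i.d. uniform on $\mathcal X$. Passing the key through a discrete memoryless channel $W:\mathcal X\to\mathcal Z$ gives $\{Z_i\}$. The source is independent of $\{(K_i,Z_i)\}$. We delete letters of $\mathcal Z$ that have probability zero.

Logarithms are natural, $h$ is the binary entropy function, and $\|\nu\|$ is the total mass of a measure $\nu$. We let $S\to\infty$ and fix stream lengths $n=n(S)$ with
$$n/S\to\infty,\qquad \log n=o(S).\tag{1}$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on the adversary or on the plaintext.

### B. Basic System Description

The running system produces $C_i=X_i\oplus K_i$. At each time $i=1,\dots,n$ the following happens.

1. *Public coin:* A finite-valued random variable $G_i$ is announced. The designer chooses its law. The coins are independent of each other and of $(X^n,K^n,Z^n)$.
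2. *Encoding:* The encoder updates its secret state and publishes $Y_i\in\mathcal Y_i$:
$$(\Sigma_i,Y_i)=\varphi_i(\Sigma_{i-1},C_i,G_i,\Pi_{i-1}).$$
Here $\Pi_i:=(G^i,Y^i)$ is the public record.
3. *Side-channel attack:* The adversary updates her state, which takes at most $e^S$ values:
$$M_i=\varphi_{\mathcal A,i}(M_{i-1},Z_i,\Pi_i).$$

The initial states are fixed and known. At the end the sink outputs $\widehat X^n=\psi(K^n,\Pi_n)$.

The *rate* of the system is $\frac1n\sum_i\log|\mathcal Y_i|$. Its *memory* $B$ is the logarithm of the number of encoder states. Reliability and security are measured by
$$p_{\rm e}:=\Pr\{\widehat X^n\ne X^n\},\qquad \Delta:=\max_{\varphi_{\mathcal A}}I(X^n;M_n,\Pi_n).$$
The maximum is taken after the system is fixed.

*Scope of the Model:* Only memory carried from one time to the next is counted. Computation is unrestricted, and so is the sink. As in [1], the encoder's state does not leak. The coins are not counted in the rate.

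**Definition 1.** A pair $(R,\beta)$ is *achievable* if there are systems that have rate at most $R$ and memory at most $\beta S$ for all large $S$, and satisfy $p_{\rm e}\to0$ and $\Delta\to0$. The *rate and memory region* $\mathcal R_{\rm mem}(p_X,W)$ is the closure of the set of achievable pairs.

### C. Proposed Idea: A Randomly Mixed Pool as Privacy Amplifier

Cut the stream into $T$ blocks, each much shorter than $S$. Let $\mathbf C_t$ be the $t$-th ciphertext block. The encoder holds the current block and a *pool* $P_t\in\mathcal P$. At the end of block $t$, the public coin selects a random table $F_t$, and the encoder computes
$$(P_t,Y_t)=F_t(P_{t-1},\mathbf C_t).\tag{2}$$
Here and below, the subscript $t$ refers to the end of block $t$.

During the first $t_0$ blocks nothing is published and the pool fills. Afterwards the encoder publishes at a rate slightly above $H(X)$. The pool covers the shortage of key entropy on the part of the stream that the adversary remembers, and the rest of the stream refills it.

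## III. Main Results

Let $U$ range over finite-valued random variables with $U\leftrightarrow Z\leftrightarrow K$. The one helper region $\mathcal R(p_K,W)$ consists of the pairs $(R_{\mathcal A},R)$ with $R_{\mathcal A}\ge I(U;Z)$ and $R\ge H(K|U)$ for some $U$. Set
$$\Gamma(\kappa):=\min_U\{H(K|U)+\kappa I(U;Z)\},$$
$$\kappa^*:=\sup_{U:\,I(U;Z)>0}\frac{[H(X)-H(K|U)]^+}{I(U;Z)}.$$
The minimum is attained, since $|\mathcal U|\le|\mathcal Z|+1$ suffices. An empty supremum is zero. Thus $\kappa^*$ is the least $\kappa\ge0$ for which $\mathcal R(p_K,W)$ lies on or above the line $R=H(X)-\kappa R_{\mathcal A}$.

**Property 1.** Assume $H(X)<\log q$.

a) $\kappa^*=0$ if and only if $H(X)\le H(K|Z)$.

b) $\kappa^*\le H(X)/\log q<1$.

c) If $\kappa>\kappa^*$, then $\Gamma(\kappa)>H(X)$.

*Proof:* Part a) holds because $H(K|U)\ge H(K|Z)$, with equality for $U=Z$. Part b) follows from
$$H(X)-H(K|U)\le\frac{H(X)}{\log q}\,[\log q-H(K|U)]\le\frac{H(X)}{\log q}\,I(U;Z).$$
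For c), take a minimizing $U$. If $I(U;Z)=0$, then $\Gamma(\kappa)=\log q$. Otherwise $\Gamma(\kappa)>H(K|U)+\kappa^*I(U;Z)\ge H(X)$. ∎

All results below assume (1).

**Theorem 1.** Assume $H(X)<\log q$ and $H(K|Z)>0$. For any $R>H(X)$ and $\beta>\kappa^*$ there is $c>0$ with the following property. For all large $S$ there is a system of rate at most $R$ and memory at most $\beta S$, using $O(n)$ nats of public coins, such that
$$p_{\rm e}\le e^{-cS},\qquad \Delta\le e^{-cS}.$$
Moreover, for each adversary the laws of $(M_n,\Pi_n)$ given $X^n=x^n$, for all $x^n\in\mathcal X^n$, lie within total variation distance $e^{-cS}$ of a single distribution.

**Theorem 2.** Every sequence of systems with $p_{\rm e}\to0$, whatever its rate, satisfies
$$B+\Delta\ge\kappa^*S-o(S).$$
This remains true if the encoder has private coins and receives $X_i$ and $K_i$ separately.

Reliability forces $R\ge H(X)$ by Fano's inequality. Hence we have the following.

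**Corollary 1.** If $H(X)<\log q$ and $H(K|Z)>0$, then
$$\mathcal R_{\rm mem}(p_X,W)=\{(R,\beta):R\ge H(X),\ \beta\ge\kappa^*\}.$$

Under these assumptions the threshold has three notable features.

- Neither a higher rate nor direct access to the current key symbol lowers it.
- The attack proving Theorem 2 quantizes one window of $Z^n$ and ignores the public record. Adaptivity and reuse of memory therefore do not raise it.
- It is approached without any initial secret shared by the encoder and the sink.

*Example:* Let $W$ be binary symmetric with crossover probability $p$. Mrs. Gerber's lemma [17] gives
$$\kappa^*=\sup_{0\le a<1/2}\frac{[H(X)-h(a+p-2ap)]^+}{\log2-h(a)}.$$
For $p=0.05$ and $H(X)=0.9$ bits, $\kappa^*\approx0.63$. For comparison, a block encoder of the kind in [1] accumulates about $\ell H(X)$ nats over a block of length $\ell$. Keeping $(S/\ell,H(X))$ outside $\mathcal R(p_K,W)$ then requires a memory of more than $7S$.

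We call an encoder *affine* if its states and outputs are vectors over $\mathcal X$, and $(\Sigma_i,Y_i)$ is an affine function of $(\Sigma_{i-1},C_i)$ with coefficients determined by $G^i$.

**Theorem 3.** Let $Z=K\ominus N$, where $N$ is independent of $K$ and $H(N)<H(X)$. If $(R,\beta)$ is achievable with affine encoders, then
$$\beta\ge\frac{H(X)-H(N)}{R+H(X)-H(N)}.$$

For instance, take $q=2$, $H(N)=H(X)/2$ and $R\le2H(X)$. Affine encoders need $\beta\ge1/5$, whereas $\kappa^*\to0$ as $H(X)\to0$.

We do not determine the exact threshold for affine encoders, or the threshold without public coins. The tables in Theorem 1 have exponential size, and we make no claim of computational efficiency.

## IV. Proofs of the Results

Subsections A–D prove Theorem 1 with uniformly random tables. Appendix C reduces the coins to $O(n)$ nats. Subsection E proves Theorems 2 and 3.

### A. Levels of Measures and Their Properties

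Fix $\kappa,\theta\in(0,1)$ and put $\alpha:=1-\kappa\theta$.

**Definition 2.** Let $\pi$ be a probability distribution on a finite set $\mathcal M$. A measure $\nu$ on a finite set $\mathcal M\times\mathcal P$ has *level $a$ with respect to $\pi$* if
$$\nu(\mathcal E\times\mathcal B)\le\pi(\mathcal E)^\alpha\,(|\mathcal B|e^{-a})^\theta\quad\text{for all }\mathcal E\subseteq\mathcal M,\ \mathcal B\subseteq\mathcal P.\tag{3}$$

In our application $\nu$ approximates the joint law of the adversary's state and the pool. Then (3) says that an event of probability $e^{-s}$ on her side cannot confine the pool to many fewer than $e^{a-\kappa s}$ values. We require (3) for all sets $\mathcal E$ because she may later merge the states in $\mathcal E$ into one.

The first lemma gives the level of a fresh block of key.

**Lemma 1.** Assume $H(K|Z)>0$ and let $\epsilon>0$. For every sufficiently small $\theta$ there are measures $\rho\le p_{ZK}^b$ on $\mathcal Z^b\times\mathcal X^b$ such that, as $b\to\infty$:

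a) $\|\rho\|\ge1-e^{-\Omega(b)}$;

b) $\rho(\mathbf z,\mathbf k)\le p_Z^b(\mathbf z)\,e^{-bH(K|Z)/2}$ for all $(\mathbf z,\mathbf k)$;

c) $\rho$ has level $b(\Gamma(\kappa)-2\epsilon)$ with respect to $p_Z^b$.

The proof is in Appendix A. The next lemma shows that levels add, up to a logarithmic loss.

**Lemma 2.** Let $\nu$ have level $a$ with respect to $\pi$, and let $\rho$ have level $a'$ with respect to $\pi'$. Suppose that $|\mathcal P|\le e^L$ and that $\nu(m,\cdot)=0$ whenever $\pi(m)<e^{-L}$. Then
$$\mu\big((m,z),(p,k)\big):=\nu(m,p)\rho(z,k)$$
has level $a+a'-\frac2\theta\log(1+L)$ with respect to $\pi\times\pi'$.

*Proof:* Let $\mathcal E$ be a set of pairs $(m,z)$ with sections $\mathcal E_m$. Let $\mathcal B$ be a set of pairs $(p,k)$ with sections $\mathcal B_p$. Put $f(m):=\pi'(\mathcal E_m)^\alpha$ if $\pi(m)\ge e^{-L}$, and $f(m):=0$ otherwise. Put $g(p):=|\mathcal B_p|^\theta$. Then
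$$\begin{aligned}
\mu(\mathcal E\times\mathcal B)&\overset{\rm(a)}\le e^{-\theta a'}\sum_{m,p}\nu(m,p)f(m)g(p)\\
&\overset{\rm(b)}\le e^{-\theta(a+a')}\int_0^\infty\pi\{f>s\}^\alpha\,ds\int_0^\infty|\{g>s\}|^\theta\,ds .
\end{aligned}$$
Step (a) applies (3) for $\rho$ to the sections. Step (b) applies (3) for $\nu$ to the superlevel sets of $f$ and $g$.

Put $A:=(\pi\times\pi')(\mathcal E)^\alpha$. By Markov's inequality the first integrand is at most $\min\{1,A/s\}$. It vanishes for $s>Ae^L$. The first integral is therefore at most $(1+L)A$.

The second integrand is at most $\min\{e^L,|\mathcal B|^\theta/s\}$ and vanishes for $s>|\mathcal B|^\theta$. The second integral is therefore at most $(1+L)|\mathcal B|^\theta$. ∎

### B. Random Coding Arguments

The adversary decides which states to merge after she sees the table and the output. We therefore need one table to work for all mixtures of a given family of posteriors.

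**Lemma 3.** Let $L\ge2$ be an integer, and let $\mathcal W,\mathcal V,\mathcal P,\mathcal Y$ each have at most $e^L$ elements. Let $\mu_w$, $w\in\mathcal W$, be measures on $\mathcal V$ with total mass at most $1$ and point masses at most $\delta$. Assume $\xi:=\sqrt{12L\delta|\mathcal Y|}\le1$. Call a table $F:\mathcal V\to\mathcal P\times\mathcal Y$ *good* if the following hold for every $y\in\mathcal Y$.

a) For every $w$,
$$|\mathcal Y|\,\mu_w\big(F^{-1}(\mathcal P\times\{y\})\big)\le1+\xi.$$

b) For every convex combination $\bar\mu$ of the $\mu_w$ and every $\mathcal B\subseteq\mathcal P$,
$$|\mathcal Y|\,\bar\mu\big(F^{-1}(\mathcal B\times\{y\})\big)\le300L^3\Big[\frac{|\mathcal B|}{|\mathcal P|}+\max_{|\mathcal H|\le|\mathcal B||\mathcal Y|}\bar\mu(\mathcal H)+\delta|\mathcal Y|\Big].$$

A uniformly random table is good with probability at least $1-e^{-L}$.

The proof is in Appendix B.

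*Choice of Parameters:* Choose $\kappa$ with $\kappa^*<\kappa<\min\{\beta,1\}$. By Property 1 c), after lowering $R$ we may assume $H(X)<R<\Gamma(\kappa)$. Put
$$\epsilon:=\tfrac13(\Gamma(\kappa)-R),\qquad c_0:=\min\{1,H(K|Z)/2\}.$$
Choose $\eta>0$ with $\kappa+(2R+4+\log q)\eta<\beta$.

Set $T:=\lceil n/(\eta S)\rceil$ and $b:=\lfloor n/T\rfloor$. By (1), $T\to\infty$, $T=e^{o(S)}$ and $b=(1-o(1))\eta S$. The stream splits into $T$ blocks of length $b$ or $b+1$. We write the proof for length $b$. An extra symbol changes the exponents only by $O(1)$.

Define
$$t_0:=\Big\lceil\frac{\kappa S+(R+3)b}{bR}\Big\rceil,\qquad a_t:=\min\{t,t_0\}\,bR,\qquad |\mathcal P|:=\lceil e^{a_{t_0}+b}\rceil.$$
Note that $t_0$ is bounded. Let $|\mathcal Y_t|=1$ for $t\le t_0$, and $|\mathcal Y_t|=\lfloor e^{bR}\rfloor$ for $t>t_0$. The tables $F_t:\mathcal P\times\mathcal X^b\to\mathcal P\times\mathcal Y_t$ in (2) are independent and uniform.

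The rate is at most $R$. For large $S$ the memory is at most
$$\log|\mathcal P|+b\log q\le\kappa S+(2R+4+\log q)b+1\le\beta S.$$

Finally, fix a constant $\theta$ small enough for Lemma 1 and such that, for all large $S$,
$$\theta\log|\mathcal P|\le c_0b.\tag{4}$$
Take an integer $L=O(S)$ with $L\ge S+b$ such that $e^S|\mathcal Z|^b$, $|\mathcal P|q^b$ and all $|\mathcal Y_t|$ are at most $e^L$.

### C. Upper Bound of $p_{\rm e}$

Fix $R_0\in(H(X),R)$ and let $\mathcal T:=\{\mathbf x:p_X^b(\mathbf x)\ge e^{-bR_0}\}$. Then
$$p_X^b(\mathcal T)\ge1-e^{-\Omega(S)},\qquad \omega:=|\mathcal T|/\lfloor e^{bR}\rfloor\le e^{-\Omega(S)}.$$
The sink looks for the unique plaintext that has all its blocks in $\mathcal T$ and reproduces the published outputs under the key $K^n$.

Fix the key and a true plaintext whose blocks lie in $\mathcal T$. Consider a competitor that first differs from it in block $s$. Let $t\ge s$ be the first block after which the two pools agree, and put $t=T$ if there is none.

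In each of the blocks $s,\dots,t$ the two inputs to the table differ. For given competing blocks $s,\dots,t$, the probability of this event together with agreement of the outputs is thus at most $\prod_{u=s}^t|\mathcal Y_u|^{-1}$. If the pools merge there is a further factor $|\mathcal P|^{-1}$. We sum over the at most $|\mathcal T|^{t-s+1}$ choices of these blocks.

- If the pools merge, each pair $(s,t)$ contributes at most $|\mathcal T|^{t_0}/|\mathcal P|\le e^{-b}$.
- If they do not merge and $s>t_0$, the contribution is at most $\omega$.
- If they do not merge and $s\le t_0$, the contribution is at most $|\mathcal T|^{t_0}\omega^{T-t_0}$. This is at most $\omega$ for large $S$, since $T\to\infty$.

Hence $p_{\rm e}\le T^2e^{-\Omega(S)}=e^{-\Omega(S)}$.

### D. Upper Bound of $\Delta$

Fix an adversary and a plaintext $x^n=(\mathbf x_1,\dots,\mathbf x_T)$. Given the public record $\sigma_t=(F_1,y_1,\dots,F_t,y_t)$, she updates her state over block $t$ by some map $M_t=\chi_t(M_{t-1},\mathbf Z_t)$. This map may depend on all of $\sigma_t$.

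In the *ideal experiment* the tables are drawn as before, but the outputs are uniform and independent of everything else. Write $\Pr_0$ and $\mathbf E_0$ for its probability and expectation. Let $\pi_t$ be the law of $M_t$ given $\sigma_t$ in this experiment. It is the image of $\pi_{t-1}\times p_Z^b$ under $\chi_t$.

Describe the real experiment by
$$\Pr\{\Pi_t=\sigma_t,\,M_t=m,\,P_t=p\mid x^n\}=\Pr\nolimits_0\{\sigma_t\}\,\lambda_t(m,p).$$
The table $F_t$ and the pair $(\mathbf Z_t,\mathbf K_t)$ are independent of each other and of the past. Therefore
$$\lambda_t(m',p')=|\mathcal Y_t|\sum_{\substack{(m,\mathbf z):\ \chi_t(m,\mathbf z)=m'\\ (p,\mathbf k):\ F_t(p,\mathbf x_t\oplus\mathbf k)=(p',y_t)}}\lambda_{t-1}(m,p)\,p_{ZK}^b(\mathbf z,\mathbf k).\tag{5}$$
We suppress the dependence of $\pi_t$ and $\lambda_t$ on $\sigma_t$.

**Proposition 1.** For large $S$ and $0\le t\le T$ there are measures $\nu_t\le\lambda_t$, depending on $\sigma_t$, such that:

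i) $\sum_p\nu_t(m,p)\le\pi_t(m)$ for every $m$;

ii) $\nu_t$ has level $a_t$ with respect to $\pi_t$;

iii) $\mathbf E_0\|\nu_t\|\ge1-te^{-\Omega(S)}$.

*Proof:* For $t=0$ take the unit mass at the initial states. Now fix $\sigma_{t-1}$ and suppose that $\nu_{t-1}$ has been constructed. Put $\delta:=e^{-c_0b}/|\mathcal Y_t|$.

*Truncation:* First delete every row $m$ of $\nu_{t-1}$ with $\pi_{t-1}(m)<e^{-S-b}$. There are at most $e^S$ rows, so by i) the deleted mass is at most $e^{-b}$.

If $t>t_0$, also delete from each remaining row the entries in
$$\mathcal B_m:=\{p:\nu_{t-1}(m,p)>\delta\,\pi_{t-1}(m)\}.$$
By i), $|\mathcal B_m|\le1/\delta\le e^{(R+1)b}$. Since $a_{t-1}=a_{t_0}\ge\kappa S+(R+3)b$, part ii) gives
$$\nu_{t-1}(\{m\}\times\mathcal B_m)\le\pi_{t-1}(m)\Big(e^{\kappa(S+b)}e^{(R+1)b}e^{-a_{t_0}}\Big)^\theta\le\pi_{t-1}(m)\,e^{-\theta b}.$$
Thus, for every $t$, the truncated measure $\nu'$ satisfies $\|\nu'\|\ge\|\nu_{t-1}\|-e^{-b}-e^{-\theta b}$. It still has level $a_{t-1}$.

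*Adding a block of key:* Write $w=(m,\mathbf z)$ and $\varpi:=\pi_{t-1}\times p_Z^b$. With $\rho$ from Lemma 1, define
$$\mu\big(w,(p,\mathbf x_t\oplus\mathbf k)\big):=\nu'(m,p)\,\rho(\mathbf z,\mathbf k).$$
The shift by $\mathbf x_t$ preserves cardinalities. By Lemmas 1 and 2, the measure $\mu$ therefore has level
$$a':=a_{t-1}+b(R+\epsilon)-\tfrac2\theta\log(1+L)\tag{6}$$
with respect to $\varpi$.

For $\varpi(w)>0$ put $\mu_w:=\mu(w,\cdot)/\varpi(w)$. Each $\mu_w$ has total mass at most $1$ and point masses at most $\delta$. The bound on point masses follows from the truncation when $t>t_0$, and from Lemma 1 b) when $t\le t_0$.

*Hashing and publishing:* The family $\{\mu_w\}$ is determined before $F_t$ is drawn. By Lemma 3, $F_t$ is good for it with probability at least $1-e^{-L}$, where $\xi=e^{-\Omega(S)}$. If $F_t$ is not good, set $\nu_t:=0$. Otherwise set
$$\nu_t(m',p'):=\frac{|\mathcal Y_t|}{1+\xi}\,\mu\big(\chi_t^{-1}(m')\times F_t^{-1}(p',y_t)\big).$$

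Comparison with (5) gives $\nu_t\le\lambda_t$. Lemma 3 a) gives i). For a good table, the average of $\|\nu_t\|$ over uniform $y_t$ equals $\|\nu'\|\|\rho\|/(1+\xi)$. This holds however $\chi_t$ depends on $y_t$, and it proves iii).

It remains to prove ii) for a good table. Let $\mathcal E'$ be a set of states with $\pi_t(\mathcal E')>0$, and let $\mathcal B\ne\emptyset$. The other cases are trivial. Put $\mathcal E:=\chi_t^{-1}(\mathcal E')$, so that $\varpi(\mathcal E)=\pi_t(\mathcal E')$. Then
$$\begin{aligned}
\nu_t(\mathcal E'\times\mathcal B)
&\overset{\rm(a)}\le300L^3\Big[\varpi(\mathcal E)\frac{|\mathcal B|}{|\mathcal P|}+\max_{|\mathcal H|\le|\mathcal B||\mathcal Y_t|}\mu(\mathcal E\times\mathcal H)+\varpi(\mathcal E)e^{-c_0b}\Big]\\
&\overset{\rm(b)}\le300L^3\,\varpi(\mathcal E)^\alpha|\mathcal B|^\theta\Big[2|\mathcal P|^{-\theta}+(|\mathcal Y_t|e^{-a'})^\theta\Big]\\
&\overset{\rm(c)}\le\pi_t(\mathcal E')^\alpha(|\mathcal B|e^{-a_t})^\theta .
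\end{aligned}$$
Step (a) is Lemma 3 b) for $\bar\mu=\mu(\mathcal E\times\cdot)/\varpi(\mathcal E)$. Step (b) uses the level (6) for the middle term and (4) for the last term. Step (c) holds for large $S$ because
$$\log|\mathcal P|\ge a_t+b,\qquad a'-\log|\mathcal Y_t|\ge a_t+\epsilon b-O(\log S).$$
These margins are linear in $S$, so they absorb the factor $300L^3$. ∎

*Proof of Theorem 1:* Let $V:=(M_n,\Pi_n)$. The real law of $V$ given $x^n$ and its ideal law both dominate the measure $\Pr_0\{\sigma_T\}\sum_p\nu_T(m,p)$. By Proposition 1 iii), their total variation distance is at most $\zeta:=Te^{-\Omega(S)}$. The ideal law does not depend on $x^n$, which proves the last assertion of the theorem.

We can therefore couple $V$ with a variable $V'$ that is independent of $X^n$ and satisfies $\Pr\{V\ne V'\}\le\zeta$. Let $D$ be the indicator of $V\ne V'$. Then
$$I(X^n;V)\le I(X^n;V',D,V)\le h(\zeta)+\zeta n\log q=e^{-\Omega(S)}.$$
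Together with Subsection C and Appendix C, this proves the theorem. ∎

### E. Lower Bounds on the Memory

**Lemma 4.** Cut the published output into fixed consecutive segments $Y_{[1]},\dots,Y_{[J]}$. Let $M^{(1)},\dots,M^{(J)}$ be the final states of $J$ adversaries, each a function of $(Z^n,G^n)$. Put $Q_j:=(Y_{[1]},\dots,Y_{[j-1]},G^n,M^{(j)})$. If $p_{\rm e}\to0$, then
$$nH(X)-o(n)\le J\Delta+\sum_{j=1}^JI(K^n;Y_{[j]}\mid X^n,Q_j).\tag{7}$$

*Proof:* We have
$$\begin{aligned}
nH(X)-o(n)&\overset{\rm(a)}\le I(X^n;Y^n\mid K^n,G^n)\\
&\overset{\rm(b)}=\sum_jI(X^n;Y_{[j]}\mid K^n,Q_j)\\
&\le\sum_jI(X^n,K^n;Y_{[j]}\mid Q_j)\\
&\overset{\rm(c)}\le\sum_j\big[\Delta+I(K^n;Y_{[j]}\mid X^n,Q_j)\big].
\end{aligned}$$
Step (a) is Fano's inequality. Step (b) uses the chain rule and the independence of $M^{(j)}$ and $(X^n,Y^n)$ given $(K^n,G^n)$. Step (c) uses $I(X^n;Y_{[j]}|Q_j)\le I(X^n;M^{(j)},\Pi_n)\le\Delta$. The argument also applies to the more general encoders of Theorem 2. ∎

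*Proof of Theorem 2:* Fix $U$ with $I(U;Z)>0$, and fix $\epsilon>0$. Put $r:=I(U;Z)+\epsilon$ and $r':=H(K|U)+\epsilon$. The one helper coding theorem [3], [4] and Fano's inequality give an integer $d$ and a map $\phi$ on $\mathcal Z^d$ that takes at most $e^{dr}$ values and satisfies $H(K^d|\phi(Z^d))\le dr'$.

Let $\ell$ be the largest multiple of $d$ with $\ell r+d\log|\mathcal Z|\le S$. Cut time into $J=\lceil n/\ell\rceil$ windows of length $\ell$, the last possibly shorter. Let $Y_{[j]}$ and $K_{[j]}$ be the output and the key in window $j$. Adversary $j$ applies $\phi$ to each complete group of $d$ symbols in window $j$ and keeps the results. This fits in her memory.

Let $\Sigma$ be the encoder's state just before window $j$. Given $(X^n,Q_j)$, the segment $Y_{[j]}$ depends on $K^n$ only through $(\Sigma,K_{[j]})$. Hence
$$I(K^n;Y_{[j]}\mid X^n,Q_j)\le H(\Sigma)+H(K_{[j]}\mid M^{(j)})\le B+\ell r'+d\log q.$$
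Now $\ell=S/r-O(1)$ and $n/J=(1-o(1))\ell$. So (7) yields
$$B+\Delta\ge S\,\frac{H(X)-r'}{r}-o(S).$$
Let $\epsilon\to0$ and take the supremum over $U$. Since also $B+\Delta\ge0$, the theorem follows. ∎

*Proof of Theorem 3:* The attack subtracts two linear encodings, as in Körner and Marton [18]. We may assume $\beta<1$.

Cut the output into segments of $s:=\lfloor(1-\beta)S/\log q\rfloor$ field symbols, the last possibly shorter. Their number satisfies
$$J\le(1+o(1))\frac{nR}{(1-\beta)S}.$$
Let $I_j$ be the shortest time interval during which segment $j$ is emitted. Consecutive intervals share at most an endpoint, so $\sum_j|I_j|\le n+J$.

Adversary $j$ starts a copy of the encoder in the zero state at the beginning of $I_j$. She feeds it $Z_i$ in place of $C_i$ and records its outputs in the positions of segment $j$. This uses at most $B+s\log q\le S$ nats.

We have $C_i\ominus Z_i=X_i\oplus N_i$. Since the encoder is affine, the difference between $Y_{[j]}$ and her record is determined by $G^n$, the true state before $I_j$, and $(X_i\oplus N_i)_{i\in I_j}$. The $j$-th summand in (7) is therefore at most $B+|I_j|H(N)$. Thus
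$$n[H(X)-H(N)]-o(n)\le J\,[\Delta+\beta S+H(N)].$$
Dividing by $n$ and letting $S\to\infty$ gives $H(X)-H(N)\le\beta R/(1-\beta)$, which is the claim. ∎

## Appendix

### A. Proof of Lemma 1

For a distribution $Q_Z$ on $\mathcal Z$, put
$$\Phi(Q_Z):=H(Q_Zp_{K|Z})+\kappa D(Q_Z\|p_Z),$$
where $Q_Zp_{K|Z}$ is the induced distribution of $K$. We have
$$H(K|U)+\kappa I(U;Z)=\sum_up_U(u)\,\Phi(p_{Z|U=u}).$$
So $\Gamma(\kappa)$ is the value at $p_Z$ of the lower convex envelope of $\Phi$. Since $p_Z$ is an interior point, the envelope has a supporting hyperplane there. This gives a function $\ell$ on $\mathcal Z$ such that
$$\mathbf E_{p_Z}\ell=0,\qquad \Phi(Q_Z)+\mathbf E_{Q_Z}\ell\ge\Gamma(\kappa)\ \text{ for all }Q_Z.$$

For joint distributions $Q\ll p_{ZK}$ define the continuous functions
$$\Psi(Q):=H(Q_K)+\kappa D(Q_Z\|p_Z)+\mathbf E_Q\ell(Z),$$
$$d(Q):=D(Q\|p_{ZK})-D(Q_Z\|p_Z)\ge0 .$$
If $d(Q)=0$, then $\Psi(Q)\ge\Gamma(\kappa)$. Hence $d$ is bounded away from zero on the compact set $\{\Psi\le\Gamma(\kappa)-\epsilon\}$. As $\Psi$ is bounded below, every sufficiently small $\theta$ satisfies
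$$\Psi(Q)+d(Q)/\theta\ge\Gamma(\kappa)-\epsilon\quad\text{for all }Q.\tag{8}$$

For positive functions $f$ on $\mathcal Z$ and $g$ on $\mathcal X$, write
$$N_1(f):=\big(\mathbf Ef(Z)^{1/\alpha}\big)^\alpha,\qquad N_2(g):=\Big(\sum_kg(k)^{1/\theta}\Big)^\theta.$$
Let $Q$ be proportional to $p_{ZK}\,fg\,e^{-\theta\ell}$. Then
$$\begin{aligned}
\log\mathbf E[f(Z)g(K)e^{-\theta\ell(Z)}]&=\mathbf E_Q[\log f+\log g-\theta\ell]-D(Q\|p_{ZK})\\
&\overset{\rm(a)}\le\log N_1(f)+\log N_2(g)-\theta\Psi(Q)-d(Q)\\
&\overset{\rm(b)}\le\log N_1(f)+\log N_2(g)-\theta(\Gamma(\kappa)-\epsilon).
\end{aligned}$$
Step (a) uses $\alpha=1-\kappa\theta$ and two consequences of Jensen's inequality:
$$\mathbf E_Q\log f\le\log N_1(f)+\alpha D(Q_Z\|p_Z),\qquad \mathbf E_Q\log g\le\log N_2(g)-\theta H(Q_K).$$
Step (b) is (8).

By continuity the resulting inequality holds for nonnegative $f$ and $g$. Applying it to one coordinate at a time gives, for $\mathcal E\subseteq\mathcal Z^b$ and $\mathcal B\subseteq\mathcal X^b$,
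$$\mathbf E\Big[\mathbf 1_{\mathcal E}(Z^b)\mathbf 1_{\mathcal B}(K^b)e^{-\theta\sum_i\ell(Z_i)}\Big]\le p_Z^b(\mathcal E)^\alpha|\mathcal B|^\theta e^{-\theta b(\Gamma(\kappa)-\epsilon)}.\tag{9}$$

Let $\rho$ be the restriction of $p_{ZK}^b$ to the pairs with
$$\sum_i\ell(z_i)\le\epsilon b,\qquad p_{K|Z}^b(\mathbf k|\mathbf z)\le e^{-bH(K|Z)/2}.$$
Part a) follows from Hoeffding's inequality, part b) from the definition, and part c) from (9). ∎

### B. Proof of Lemma 3

Let $\Xi$ be a sum of independent $[0,1]$-valued variables. We use the following Chernoff bounds. If $\mathbf E\Xi\le\lambda$, then for $x\ge0$ and $0<\xi\le1$,
$$\Pr\{\Xi\ge2\lambda+x\}\le e^{-x},\qquad \Pr\{\Xi\ge(1+\xi)\lambda\}\le e^{-\xi^2\lambda/3}.\tag{10}$$
If $\mathbf E\Xi\ge\lambda$, then $\Pr\{\Xi\le\lambda/2\}\le e^{-\lambda/8}$.

For part a), apply the second bound in (10) to $\mu_w(F^{-1}(\mathcal P\times\{y\}))/\delta$ with $\lambda=1/(\delta|\mathcal Y|)$. Each pair $(w,y)$ fails with probability at most $e^{-4L}$. Hence a) fails with probability at most $e^{-2L}$.

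For part b), we first approximate the superlevel sets of all mixtures by sets from a small family. For $j=0,\dots,2L$ put $\tau_j:=2^{-j}\delta$ and $J_j:=24L\,2^j$. Let $\mathfrak H_j$ consist of the sets
$$\Big\{v:\sum_{i=1}^{J_j}\mu_{w_i}(v)\ge12L\delta\Big\},\qquad (w_1,\dots,w_{J_j})\in\mathcal W^{J_j}.$$
The family $\mathfrak H_j$ does not depend on $F$, and $|\mathfrak H_j|\le e^{J_jL}$.

We claim that for each mixture $\bar\mu$ there is $\mathcal H_j\in\mathfrak H_j$ with
$$\{\bar\mu\ge\tau_j\}\subseteq\mathcal H_j\subseteq\{\bar\mu\ge\tau_j/4\}.\tag{11}$$
To see this, draw the $w_i$ independently according to the mixing weights. The sum $\sum_i\mu_{w_i}(v)/\delta$ has mean $24L\bar\mu(v)/\tau_j$. By the Chernoff bounds, a given $v$ violates (11) with probability at most $e^{-2L}$. Since $|\mathcal V|\le e^L$, some draw has no violation.

Next we control the table on these families. Put
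$$N(\mathcal H,\mathcal B,y):=|\mathcal H\cap F^{-1}(\mathcal B\times\{y\})|.$$
Consider the following inequalities for all $j$, $\mathcal H\in\mathfrak H_j$, $\mathcal B$ and $y$:
$$N(\mathcal H,\mathcal B,y)\le\frac{2|\mathcal H||\mathcal B|}{|\mathcal P||\mathcal Y|}+J_jL+2L|\mathcal B|+4L,$$
$$N(\mathcal H,\mathcal P,y)\le\frac{2|\mathcal H|}{|\mathcal Y|}+J_jL+4L.$$
We have $\sum_{\mathcal B}e^{-2L|\mathcal B|}=(1+e^{-2L})^{|\mathcal P|}\le2$. By the first bound in (10), all these inequalities hold except with probability at most $3(2L+1)e^{-3L}$. Together with a), the failure probability is at most $e^{-L}$.

Suppose that they all hold. Since $N(\mathcal H,\mathcal B,y)\le N(\mathcal H,\mathcal P,y)$, they combine to give
$$N(\mathcal H,\mathcal B,y)\le\frac{2|\mathcal H||\mathcal B|}{|\mathcal P||\mathcal Y|}+2J_jL+\frac{2L}{|\mathcal Y|}\min\{|\mathcal B||\mathcal Y|,|\mathcal H|\}.\tag{12}$$

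Fix $\bar\mu$, $\mathcal B$ and $y$, and put $A:=\max_{|\mathcal H|\le|\mathcal B||\mathcal Y|}\bar\mu(\mathcal H)$. The second inclusion in (11) gives
$$\tau_j|\mathcal H_j|\le4,\qquad \tau_j\min\{|\mathcal B||\mathcal Y|,|\mathcal H_j|\}\le4A.$$
Also $\tau_jJ_j=24L\delta$.

The points with $\bar\mu(v)<\tau_{2L}$ have total mass at most $\delta$. Every other point satisfies $\tau_j\le\bar\mu(v)<2\tau_j$ for some $j$, and then lies in $\mathcal H_j$. By (12),
$$\begin{aligned}
|\mathcal Y|\,\bar\mu\big(F^{-1}(\mathcal B\times\{y\})\big)&\le\delta|\mathcal Y|+\sum_{j=0}^{2L}2\tau_j|\mathcal Y|\,N(\mathcal H_j,\mathcal B,y)\\
&\le\delta|\mathcal Y|+3L\Big[16\frac{|\mathcal B|}{|\mathcal P|}+96L^2\delta|\mathcal Y|+16LA\Big].
\end{aligned}$$
This implies b). ∎

### C. Shortening the Public Coins

We replace the uniform choice of $F_t$ by a uniform choice from a fixed, publicly known list of $J=\lceil e^{\gamma S}\rceil$ tables. It suffices that the lists have the following two properties.

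1. Any two distinct inputs receive the same output on at most a fraction $(1+e^{-S})/|\mathcal Y_t|$ of the list. They receive the same output and pool on at most a fraction $(1+e^{-S})/(|\mathcal P||\mathcal Y_t|)$.
2. For every family $\{\mu_w\}$ that can arise in Proposition 1, at most a fraction $3e^{-S}$ of the list fails to be good.

Indeed, the first property changes the bound of Section IV-C by a factor at most $(1+e^{-S})^T\to1$. The second takes the place of the probability estimate of Lemma 3 in Proposition 1.

A family in the second property is determined by $t$, the plaintext, the earlier tables and outputs, and the maps $\chi_1,\dots,\chi_{t-1}$. Since $n=e^{o(S)}$, there are at most $\exp(e^{O(S)})$ such families, counted over all adversaries and all possible tables.

Draw the entries of each list independently and uniformly. By Lemma 3 and (10), each single requirement above fails with probability at most $\exp(-Je^{-O(S)})$. For a sufficiently large constant $\gamma$, the union bound shows that suitable lists exist. The coins then amount to $T\log J=O(n)$ nats. ∎
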